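# The pure lowest level rule for matroid push-relabel can take exponential time

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the push-relabel algorithm for matroid polytope membership when the element to be treated is always taken from the lowest possible level. With unfavourable tie-breaking and no reduction of the active bases, this rule needs $\Omega(3^{n/3})$ treats on $n$ elements, while no rule needs more than $\mathcal O(n^2 3^{n/3})$. Carathéodory reduction does not make the rule polynomial: a deterministic first-fit implementation, started from two bases, can make $\Omega(2^{n/4})$ treats during which the active bases stay affinely independent. If the element is chosen anew after every push, the reduction can even destroy termination, on a rational instance with eight elements.

Keywords: push-relabel algorithms, matroid polytope, lowest level rule, Carathéodory reduction.

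# 1 Introduction

The push-relabel algorithm for maximum flows is strongly polynomial in whatever order the vertices are processed ([4]). Its extension to submodular systems ([3]) uses a lexicographic rule which goes back to [5] and [10]. For matroid polytope membership, Frank and Miklós [2] showed that the lexicographic rule can be dropped if one always treats an element of highest level. Olariu [7] obtained the same $\mathcal O(n^6)$ bound from a bfs traversal started on the lowest level, together with a reduction of the active bases. He noted that the *pure* lowest level rule, which gives a dfs traversal, had not yielded a comparable bound. Other algorithms for the problem are given in [1] and [6], and fast push-relabel algorithms for its integral and approximate versions in [9].

We ask whether, in the absence of the lexicographic rule, the selection rule affects only the degree of the polynomial, as it does for flows. We show that the pure lowest level rule is exponential in the worst case, and that up to a polynomial factor no rule is worse. We also ask whether reducing the active bases is always harmless, and show that it is not when treats may be interrupted. To our knowledge, no superpolynomial lower bound was known for this algorithm.

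Let $M$ be a matroid on $E$ with rank function $\mathbf r$, and let $n=|E|$ (see [8] for matroid terminology). For a basis $B$ and $s\notin B$, the unique circuit in $B+s$ is denoted by $C(B,s)$. We need the following fact, which is stated in [2] for level functions.

**Lemma 1.** ([2]) *Let $\pi$ map $E$ to a totally ordered set, let $t\ne s$ minimize $\pi$ on $C(B,s)$, and let $B'=B+s-t$. Then $C(B',t)=C(B,s)$, and for every $u\notin B+s$,*
$$\min\pi(C(B',u))\geqslant\min\pi(C(B,u)).$$

*Proof.* The first claim holds because $B'+t=B+s$. If $t\notin C(B,u)$, then $C(B',u)=C(B,u)$. Otherwise circuit elimination gives $C(B',u)\subseteq C(B,u)\cup C(B,s)$, and $\min\pi(C(B,s))=\pi(t)\geqslant\min\pi(C(B,u))$. ∎

# 2 Matroid polytope membership

Given $\mathbf g:E\to\mathbb R_+$, we want a point $\mathbf x\leqslant\mathbf g$ of the independence polytope with $\mathbf x(E)$ maximum. We recall the algorithm of [2], in the notation of [7].

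It keeps levels $\varphi:E\to\{0,\dots,n\}$ and a convex combination of bases $\overline{\mathbf x}=\sum_B\lambda_B\chi_B$. A basis is *active* if its weight $\lambda_B$ is positive. At the start $\varphi=0$ and at most $n$ bases are active. The *excess* of $u$ is $\mathrm{ex}(u)=\mathbf g(u)-\overline{\mathbf x}(u)$, and $u$ is **g**-*larger* if its excess is positive.

A triple $(B,s,t)$ is *active* if $B$ is active, $s\notin B$, $t\in C(B,s)$ and
$$\varphi(t)=\min\varphi(C(B,s))=\varphi(s)-1.$$
For a **g**-larger $s$, the *push* on this triple moves the weight $\Delta=\min\{\mathrm{ex}(s),\lambda_B\}$ from $B$ to $B+s-t$. We call $t$ its *target*. The push is *neutralizing* if $\Delta=\mathrm{ex}(s)$ and *common* otherwise. To *treat* $s$ is to push at $s$ until it is neutralized or has no active triple. If it is then still **g**-larger, it is *lifted* by one level. By Lemma 1 these operations preserve
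$$\min\varphi(C(B,u))\geqslant\varphi(u)-1\qquad(B\text{ active},\ u\notin B).\tag{1}$$

The algorithm stops when no element is **g**-larger, or when some empty level lies below all **g**-larger elements. Then $\min\{\overline{\mathbf x},\mathbf g\}$ is optimal ([2]). Until then it treats a **g**-larger element of level at most $n-1$, so there are at most $n^2$ lifts. The *pure lowest level rule* always chooses a **g**-larger element of minimum level.

A *reduction* rewrites $\overline{\mathbf x}$ as a convex combination of an affinely independent subfamily of the active bases. It changes nothing if the active bases are already affinely independent. In this section the selection rule is arbitrary, and reductions may be made at any time.

A *phase* is a maximal sequence of consecutive treats of which only the last may end with a lift.

**Lemma 2.** *A phase contains fewer than $11\cdot3^{n/3}$ treats.*

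*Proof.* Let level $k$ have $n_k$ elements, and let $T_k$ be the number of treats on it during the phase. Between two of its treats, an element must be a target in a treat one level higher. Hence $T_k\leqslant n_k(1+T_{k+1})$, and
$$\sum_kT_k\leqslant\sum_{k\leqslant j}n_kn_{k+1}\cdots n_j.$$
Suppose $\alpha$ elements lie below level $k$ and $\beta$ lie above level $j$. Since $i\leqslant3^{i/3}$ for all integers $i\geqslant0$, the corresponding product is at most $3^{(n-\alpha-\beta)/3}$. Different nonzero terms have different pairs $(\alpha,\beta)$. The sum is therefore at most $3^{n/3}(1-3^{-1/3})^{-2}<11\cdot3^{n/3}$. ∎

**Lemma 3.** *An execution with $T$ treats has $\mathcal O(n^2(n+T))$ pushes.*

*Proof.* Sum the positive integers $n^2+1-\sum_{u\in B}\varphi(u)$ over the active bases $B$. Initially the sum is $\mathcal O(n^3)$. Lifts and reductions do not increase it, and a common push decreases it. Each of the at most $T$ neutralizing pushes adds at most $n^2$. ∎

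Fix a linear order on $E$. The *lexicographic rule* pushes at $s$ to the least target occurring in any active triple at $s$. The second part of the next theorem adapts the arguments of [3] and [4], and is included for comparison.

**Theorem 1.** *Every execution has $\mathcal O(n^23^{n/3})$ treats and $\mathcal O(n^43^{n/3})$ pushes. Under the lexicographic rule it has $\mathcal O(n^4)$ treats and $\mathcal O(n^6)$ pushes.*

*Proof.* The first part follows from Lemmas 2 and 3.

For the second, order the pairs $\pi(v)=(\varphi(v),v)$ lexicographically. Let $\mu(u)$ be the minimum of $\pi$ over $u$ and all circuits $C(B,u)$ with $B$ active and $u\notin B$. By (1), every push from $s$ to $t$ has $\pi(t)=\mu(s)$. By Lemma 1 no push decreases any $\mu(u)$, and neither does a lift or a reduction. A treat of $s$ with $j\geqslant1$ different targets increases $\mu(s)$ at least $j-1$ times. So the numbers $j-1$ add up to $\mathcal O(n^3)$.

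Now consider the sum of the levels of the **g**-larger elements, which starts at zero. A neutralizing treat changes it by at most $(j-1)n-1$. Each of the at most $n^2$ other treats raises it by at most $jn+1$. Hence there are $\mathcal O(n^4)$ treats, and Lemma 3 bounds the pushes. ∎

# 3 The pure lowest level rule

Both lower bounds use the same kind of matroid. Let $d\in\{1,2\}$ and let $h\geqslant4$ be even. The ground set consists of *tags* $\tau_1,\dots,\tau_m$ and disjoint *layers* $A_0,\dots,A_h$, where $|A_0|=|A_h|=d$ and the other layers have at least $2d$ elements. Put
$$A_{\geqslant k}=A_k\cup\dots\cup A_h,\qquad r_0=dh,\qquad r_k=d(h+1-k)\quad(1\leqslant k\leqslant h).$$
A set is independent if it has at most one tag and at most $r_k$ elements in each $A_{\geqslant k}$. The constrained sets form a laminar family, so this defines a matroid.

A basis $B$ is *tight* at $k$ if $|B\cap A_{\geqslant k}|=r_k$. It is *good* if it is tight at all even $k$ or at all odd $k$. Adding $s\in A_k\setminus B$ violates exactly the tight constraints of index at most $k$. Thus, for good $B$ and $k\geqslant1$,
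$$C(B,s)=\begin{cases}(B\cap A_{\geqslant k})+s&\text{if $B$ is tight at }k,\\ (B\cap A_{\geqslant k-1})+s&\text{otherwise.}\end{cases}\tag{2}$$

An *even* basis consists of a tag, $A_0$, $A_h$, and $2d$ elements of each remaining even layer. An *odd* basis consists of a tag and $2d$ elements of each odd layer. Among the indices $k\geqslant1$, such a basis is tight exactly at those of its own parity. In particular it is good.

A *layered instance* starts from even or odd bases $H_1,\dots,H_m$, each of weight $1/m$, where $\tau_i\in H_i$, $H_1$ is even and $H_2$ is odd. The vector $\mathbf g$ is zero on $A_0$ and gives the tags excess zero. It gives each $u\in A_{\geqslant1}$ an initial excess $\delta(u)>0$, where $\delta(A_{\geqslant1})<1/(mh)$. A *layered run* is any realization of the following scheme, without reductions.

#### Algorithm 1 A layered run

```
for j = 0, ..., h do                                   ▷ stage j
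    if j ≥ 1 then call Discharge(s) for each s in A_j
    lift each element of the layers above A_j

procedure Discharge(s)                                 ▷ s in A_k
    treat s
    if k ≥ 2 then call Discharge(t) for each distinct target t of this treat
```

**Lemma 4.** *A layered run is an initial part of an execution of the pure lowest level rule. When $s\in A_k$ is discharged:*

(a) *its active triples are the $(B,s,t)$ with $B$ active and not tight at $k$, $s\notin B$, and $t\in B\cap A_{k-1}$;*

(b) *every $H_i$ has weight greater than $\mathrm{ex}(s)$ throughout the treat, and the treat neutralizes $s$.*

*Proof.* We use induction, with the following additional claims. All active bases are good. At the start of stage $j$, the layer $A_k$ is on level $\min\{k,j\}$, and the **g**-larger elements are those of $A_{\geqslant j}\setminus A_0$, with their initial excesses.

Statement (a) follows from (2). A push as in (a) changes $|B\cap A_{\geqslant l}|$ only for $l=k$, so the new basis is good.

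Such a push lowers $\sum_{l\geqslant1}l\cdot\mathrm{ex}(A_l)$ by $\Delta$. This sum starts below $1/m$, and all excesses in it are nonnegative. Hence the total weight moved so far, plus $\mathrm{ex}(s)$, is less than $1/m$. This gives the first half of (b). One of $H_1,H_2$ avoids $A_k$ and is not tight at $k$, so $s$ always has an active triple and is neutralized.

The recursion neutralizes all **g**-larger elements below level $k$ before another element of level $k$ is treated. So the rule is respected. After the discharges of stage $j$, the circuits of the elements of $A_{\geqslant j+1}$ lie in $A_{\geqslant j}$ by (2), and treating these elements just lifts them. Finally, all levels below a treated element are nonempty, so the algorithm has not stopped. ∎

Starting from several bases is only a convenience, as the next lemma shows.

**Lemma 5.** *Suppose that stage 1 of a layered run pushes only on bases containing $\tau_1$. Then there is an instance with two more elements, and an execution of the pure lowest level rule from a single basis, which after $\mathcal O(n)$ preliminary treats reproduces stages $2,\dots,h$ with one fixed element added to every basis.*

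*During the preliminary treats there are at most $n$ more active bases than in stage 1. They are affinely independent if this holds throughout stage 1.*

*Proof.* Take the free coextension of $M$ by an element $y$, and add $z$ parallel to $y$. The bases of the new matroid are $B+y$, $B+z$ and $B+u$, where $B$ is a basis of $M$ and $u\in E\setminus B$. Its fundamental circuits $C'$ satisfy
$$C'(B+y,u)=C(B,u)+y,\qquad C'(B+y,z)=\{y,z\},$$
$$C'(B+z,u)=C'(B+u,z)=C(B,u)+z.$$
Put $\mathbf g(y)=0$ and $\mathbf g(z)=2$, and start from $H_1+y$. The **g**-larger elements are exactly those outside this basis. Lift them to level 1 and continue in four steps.

1. Treat $\tau_2,\dots,\tau_m$, pushing on $H_1+y$ to $\tau_1$. This gives bases $G_i+y$ of weight $1/m$, where $G_i=H_1-\tau_1+\tau_i$.

2. Treat the elements $u\in A_{\geqslant1}\setminus H_1$, beginning with $A_1$ in the order of stage 1. For each $i$ with $u\in H_i$, make a common push on $G_i+y$ to some $t\in C(G_i,u)\setminus H_i$, and replace $G_i$ by $G_i+u-t$. The excess left is $\delta(u)$. If $u\in A_1$, push it as in stage 1. Otherwise push it on $H_1+y$ to $y$, creating $H_1+u$. Whenever an element of $H_1$ has become **g**-larger, lift it to level 1 before the next treat.

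3. Now $G_i=H_i$ for all $i$. Each $u\in H_1\cap A_{\geqslant2}$ is on level 1 with excess $\delta(u)$. Treat it by pushing on $H_2+y$ to $y$, creating $H_2+u$.

4. Treat $z$, the only **g**-larger element left. It replaces $y$ in every basis containing $y$. Its circuits in the bases $H_i+u$ lie in $A_{\geqslant1}+z$ by (2), so it is then lifted to level 2. Treat it again, pushing on each $H_i+u$ to $u$, and lift it to level 3.

In step 2 the element $t$ exists because $H_i$ is independent. It belongs to $H_1$, and we must check that it is still on level 0. This is clear if $t\in A_0$. Otherwise $t$ lies in more of the $G_l$ than of the $H_l$. Since $\delta(t)<1/m$, it has not yet been **g**-larger.

After step 4 the weights, and the levels and excesses of the layers, are those following the discharges of stage 1, with $z$ added to every basis. From then on $z$ stays **g**-larger and is lifted whenever its turn comes. It is never below the element being treated, so it does not affect the active triples.

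It remains to check affine independence. The coefficients of an affine relation sum to zero over the bases with any one tag. After identifying the coordinates $y$ and $z$, we thus get a linear relation among the nonzero differences between an active basis and the $G_i+y$ with the same tag. These are the differences arising in stage 1, which are supported on $A_0\cup A_1$, and vectors $\chi_u-\chi_y$ for distinct $u\in A_{\geqslant2}$. This proves independence, and also the count of active bases. ∎

In the first construction every treat on a level above 2 has three targets. It uses up two light bases, which the recursion below it then rebuilds.

**Theorem 2.** *For every sufficiently large $n$ there is an instance with $n$ elements on which the pure lowest level rule, started from a single basis, with suitable tie-breaking and without reductions, makes $\Omega(3^{n/3})$ treats. The entries of $\mathbf g$ have $\mathcal O(n^2)$ bits, and fewer than $4n$ bases are active during these treats.*

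*Proof.* Let $d=1$, $A_0=\{c_0\}$, $A_h=\{c_h\}$, and $A_k=\{a_k,b_k,c_k\}$ otherwise. There are $m=6$ starting bases $H_i^a,H_i^b,H_i^c$, where the index $i$ is read modulo 2 and gives the parity. From each inner layer of this parity, $H_i^a$ and $H_i^c$ take $\{a_k,c_k\}$, while $H_i^b$ takes $\{b_k,c_k\}$. All six tags are different, and $\tau_1\in H_0^c$.

Put $K=8\cdot3^h$ and $w_k=K^{k-h}/(18h^2)$, and let $\delta=w_k$ on $A_k$. For $3\leqslant k\leqslant h$ and $\sigma\in\{a,b\}$ define
$$P_k^\sigma=H_{k-1}^\sigma+c_{k-2}-c_{k-3}.$$
We prescribe the treat of a discharged element $s\in A_k$ as follows.

(i) If $k\geqslant3$, make common pushes on $(P_k^a,s,a_{k-1})$ and $(P_k^b,s,b_{k-1})$.

(ii) Make a neutralizing push on $(H_{k-1}^\sigma,s,c_{k-1})$. Here $\sigma=a$ if $s=c_k$ and the call came from $a_{k+1}$, $\sigma=b$ if $s=c_k$ and the call came from $b_{k+1}$, and $\sigma=c$ in all other cases.

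By Lemma 4, (ii) is always possible. Since $P_k^\sigma$ agrees with $H_{k-1}^\sigma$ on $A_{\geqslant k-1}$, (i) is possible provided that both bases are active and together weigh less than $\mathrm{ex}(s)$. We prove this by induction on time, assuming that all earlier treats went as prescribed.

For $2\leqslant k<h$, an element of $A_k$ is discharged once in stage $k$ and once for each discharge in $A_{k+1}$. The prescribed numbers $D_k$ of discharges in $A_k$ therefore satisfy
$$D_h=1,\qquad D_k=3(1+D_{k+1}).\tag{3}$$
In particular, no element of $A_{\geqslant2}$ is discharged more than $3^h$ times.

A basis produced by (i) has two elements outside the starting basis with its tag, so it is not one of the $P_k^\sigma$. Hence $P_k^\sigma$ receives weight exactly once in each call Discharge$(\sigma_{k-1})$, and at no other time. It loses all its weight at each discharge in $A_k$. These two events alternate, beginning with the call in stage $k-1$. So $P_k^\sigma$ is active whenever it is needed.

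The weight it receives is the excess of $\sigma_{k-1}$ minus the amounts of at most four pushes of type (i), made at $\sigma_{k-1}$ and $c_{k-2}$. By induction each of these amounts is at most $w_{k-2}$. The excess of $\sigma_{k-1}$ is $w_{k-1}$ at its first discharge, and afterwards it is the previous weight of $P_k^\sigma$. Thus, whenever $P_k^\sigma$ is active,
$$w_{k-1}\geqslant\lambda_{P_k^\sigma}\geqslant w_{k-1}-4\cdot3^hw_{k-2}=w_{k-1}/2.$$

It follows that a discharged element $s\in A_k$, $k\geqslant3$, has excess at least $w_k/2$. Indeed, this excess is $w_k$, or a weight of some $P_{k+1}^\sigma$, or the amount of a push of type (ii), which by induction is at least $w_{k+1}/2-2w_k$. Since $w_k/2>2w_{k-1}$, both pushes in (i) are common. This completes the induction.

By (3) there are at least $3^{h-2}$ treats. For each $k$ we create the two bases $P_k^\sigma$, at most six bases from them, and at most three from $H_{k-1}^c$. So at most $11h+6$ bases are active. Lemma 5 gives an execution from a single basis with $n=3h+7$. For other values of $n$, add at most five loops with $\mathbf g=0$. ∎

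# 4 Active basis reduction

A reduction could remove the light bases used in Theorem 2. Our second construction leaves it nothing to remove, and its choices are made by a fixed implementation, which we call *first fit*.

- The **g**-larger elements of each level are kept in a FIFO queue. The order of the initial queue is part of the input.
- The active bases are kept in a list. A push at $s$ uses the first basis $B$ that has an active triple at $s$, and the least target for this $B$ in a given order of $E$.
- If $B+s-t$ is new, it is inserted immediately before $B$.

An ordered family of bases is also used in [9], where all bases have equal weight. Note that first fit chooses the basis before the target, whereas the lexicographic rule of Theorem 1 chooses the target before the basis.

**Theorem 3.** *For every even $h\geqslant4$ there is an instance with $n=4h+2$ elements and entries of $\mathcal O(n)$ bits on which the pure lowest level rule with first fit, started from the average of two bases, makes at least $2^h$ treats. The active bases are affinely independent throughout these treats, so the bound holds however reductions are scheduled.*

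*With two more elements and suitable tie-breaking, the same bound and the same independence hold for a start from a single basis.*

*Proof.* Let $d=m=2$. Put $A_k=\{a_k,b_k\}$ for $k\in\{0,h\}$, and $A_k=\{a_k,b_k,p_k,q_k\}$ otherwise. Targets are ordered by $a_k<b_k<p_k<q_k$. The initial queue lists $A_1,\dots,A_h$ in turn, each inner layer in the order $p_k,q_k,a_k,b_k$ and the last in the order $a_h,b_h$.

Put $w_k=2^{k-h}/(28h)$. The first element of $A_k$ in the queue has $\delta=w_k$, and the others have $\delta=2w_k$. This is a layered instance, and the queues make the execution begin with a layered run.

Lay out the active bases with a given tag along $[0,1/2)$ in list order, each occupying an interval whose length is its weight. Pushes at $A_k$ use only the tag of the starting basis that contains $A_{k-1}$, since bases with the other tag are tight at $k$. For this tag, let $X_k(\theta)$ be the intersection of $A_k$ with the basis at position $\theta$.

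Pushes at other layers do not change these bases on $A_{k-1}\cup A_k$. So the basis at $\theta$ contains all of $A_{k-1}$ except its $|X_k(\theta)|$ least elements. By Lemma 4, it admits a push at $s\in A_k$ exactly when $|X_k(\theta)|<2$ and $s\notin X_k(\theta)$.

Fix $k$. Let $s_1,s_2,\dots$ be the elements discharged in $A_k$, in order, and let $J_i=[(i-1)w_k,iw_k)$. We claim the following.

(a) The sequence is $p_k,q_k,a_k,b_k,a_k,b_k,\dots$, or just $a_h,b_h$ if $k=h$. The first discharge has excess $w_k$, and all others have excess $2w_k$.

(b) After $i$ discharges, $X_k=\{s_l,s_{l+1}\}$ on $J_l$ for $l<i$, $X_k=\{s_i\}$ on $J_i$, and $X_k=\emptyset$ further to the right.

We argue by induction on time. The first treat inserts $s_1$ on $J_1$ and sends $w_k$ to $a_{k-1}$. In treat $i+1$ we have $s_{i+1}\ne s_i$, so the admissible positions are those from $J_i$ onwards, and first fit sweeps them from the left. On $J_i$ it sends $w_k$ to $b_{k-1}$, and then on $J_{i+1}$ it sends $w_k$ to $a_{k-1}$. This gives (b).

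For $k\geqslant2$, the queue of level $k-1$ therefore receives $a_{k-1}$, and then the pair $b_{k-1},a_{k-1}$ repeatedly. Each arrives with excess $w_k=2w_{k-1}$. This gives (a).

At every moment, even within a treat, the values of $X_k$ are some of the pairs
$$\{p_k,q_k\},\quad\{q_k,a_k\},\quad\{a_k,b_k\},$$
followed by at most one singleton and by $\emptyset$. Each value is taken on an interval, and hence each basis occupies an interval. So the basis produced by a push on $B$ is either new or the predecessor of $B$, and the layout continues to agree with the list.

The numbers of discharges satisfy $D_h=2$ and $D_{k-1}=2D_k+3$. Therefore $D_1\geqslant2^h$.

We now prove affine independence. For a current value $X$ of $X_k$, let $v_k(X)$ be $\chi_X$ minus the characteristic vector of the $|X|$ least elements of $A_{k-1}$. The three pairs above and any one singleton have linearly independent characteristic vectors. Restricting a relation to the highest layer involved shows that all the $v_k(X)$ with $X\ne\emptyset$ are linearly independent. Hence so are all the jumps of the step functions $\theta\mapsto v_k(X_k(\theta))$.

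The differences between consecutive active bases with the same tag are sums of disjoint nonempty sets of these jumps, so they too are linearly independent. The coefficients of an affine relation sum to zero for each tag, and the relation is therefore trivial.

The last assertion follows from Lemma 5. ∎

We finally consider the *single-push* version of the rule, modelled on the generic algorithm of [4]. It chooses a **g**-larger element of minimum level, makes one push at it (or lifts it if no push is possible), and then chooses again.

**Lemma 6.** *If $\mathbf g$ is rational, the start is a single basis, and no reductions are made, then the single-push version terminates.*

*Proof.* Let $N\mathbf g$ be integral. All weights remain multiples of $1/N$. Each push raises $\sum_u\varphi(u)\overline{\mathbf x}(u)$ by at least $1/N$. Lifts do not lower this sum, and it never exceeds $n^2$. ∎

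**Theorem 4.** *There is a matroid of rank 3 on $n=8$ elements, and a vector $\mathbf g$ with $20\mathbf g$ integral, on which the single-push version has an infinite execution from a single basis. In this execution a reduction is made exactly when more than $n$ bases are active. The value of $\min\{\overline{\mathbf x},\mathbf g\}$ tends to $59/20$, while the optimum is $3$.*

*Proof.* Let $E=\{p,a,b,c,u,v,y,z\}$ and $L=\{p,a,b,c\}$. The bases are the triples not contained in $L$, and we write them as words. All weights and excesses are given in units of $1/20$. Let

| element | $p$ | $a$ | $b$ | $c$ | $u$ | $v$ | $y$ | $z$ |
|---|---|---|---|---|---|---|---|---|
| $20\mathbf g$ | 14 | 9 | 8 | 9 | 8 | 4 | 8 | 0 |

Since $\mathbf g\leqslant1$, $\mathbf g(L)=2$ and $\mathbf g(E)=3$, the vector $\mathbf g$ lies in the base polytope and the optimum is 3.

If a basis contains two elements of $L$, the circuit of a third element of $L$ consists of these three. Every other fundamental circuit has four elements. Start from $acz$, lift $p,b,u,v,y$ to level 1, and continue as follows.

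| triple | $\Delta$ | basis produced | lifts that follow |
|---|---|---|---|
| $(acz,u,z)$ | 8 | $acu$ | |
| $(acu,p,c)$ | 8 | $pau$ | |
| $(pau,v,a)$ | 4 | $puv$ | |
| $(pau,b,a)$ | 4 | $pbu$ | |
| $(acz,y,z)$ | 8 | $acy$ | |
| $(acy,b,c)$ | 4 | $aby$ | $c$ to 1 |
| $(acy,p,a)$ | 4 | $pcy$ | $a$ to 1, then $p,a,c$ to 2 |
| $(pbu,a,b)$ | 1 | $pau$ | $b$ to 2 |
| $(puv,b,v)$ | 1 | $pbu$ | |
| $(acz,v,z)$ | 1 | $acv$ | $p$ to 3 |

Each operation is made at a lowest **g**-larger element. The lifts to level 2 are legal because by then only $z$ is on level 0, and $z$ lies in no circuit of an element of $L$ with respect to an active basis. The last lift is legal because every active basis avoiding $p$ contains two of $a,b,c$.

Now $p$ is on level 3, $a,b,c$ are on level 2, $u,v,y$ are on level 1, and $z$ is on level 0. With $\varepsilon=1$, the weights are

| $acz$ | $puv$ | $aby$ | $pcy$ | $pbu$ | $acv$ | $pau$ |
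|---|---|---|---|---|---|---|
| $1+2\varepsilon$ | $1+2\varepsilon$ | $3+\varepsilon$ | $5-\varepsilon$ | $5-\varepsilon$ | $3-2\varepsilon$ | $2-\varepsilon$ |

Call this state $S(\varepsilon)$, for $0<\varepsilon\leqslant1$. Its only **g**-larger elements are $c$, with excess $\varepsilon$, and $p$, with excess $1+\varepsilon$.

These seven bases are affinely independent. In an affine relation, the coordinate $z$ excludes $acz$. Counting elements of $L$ excludes $puv$. The coordinates $v,c,y,a,b$ then exclude the other five in turn. The linear function with coefficients $(-4,-1,-1,2,5,-1,2,-1)$ on $(p,a,b,c,u,v,y,z)$ vanishes on all seven and equals 6 on $acu$. So the family remains affinely independent when $acu$ is added.

From $S(\varepsilon)$, push on $(puv,c,u)$ and then on $(acz,u,z)$. This creates $pcv$ and $acu$, each of weight $\varepsilon$, and nine bases are active. They satisfy
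$$2\chi_{pcv}+\chi_{acu}+\chi_{aby}=2\chi_{acv}+\chi_{pbu}+\chi_{pcy}.$$
Subtract $\varepsilon/2$ times the coefficients on the left from the weights, and add $\varepsilon/2$ times those on the right. This removes $pcv$ and leaves $acu$ with weight $\varepsilon/2$. The remaining eight bases are affinely independent, so this is a reduction.

Now $p$ is the only **g**-larger element. The common push on $(acu,p,c)$ moves $\varepsilon/2$ to $pau$, and the resulting state is $S(\varepsilon/2)$. The levels $0,\dots,3$ stay nonempty, so this repeats forever. In $S(\varepsilon)$ the value of $\min\{\overline{\mathbf x},\mathbf g\}$ is $(59-2\varepsilon)/20$. ∎

**Remark 1.** In the repeated part of this execution, each push uses the lightest basis that admits one. These pushes also obey the lexicographic rule, for any order with $c$ before $a,b$ and $u$ before $v$. So Theorem 1 depends on treats being completed.

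**Remark 2.** Infinite executions of the Ford–Fulkerson method require irrational capacities (see [11]). Here the data are rational, and the reduction itself produces the unbounded denominators.

# 5 Conclusion

With arbitrary tie-breaking, the worst case of the pure lowest level rule is $3^{n/3}$ treats up to a factor $\mathcal O(n^2)$, and it remains exponential under every schedule of reductions. The bfs traversal in [7] therefore cannot be replaced by a dfs traversal unless the pushes are further restricted. The lexicographic rule is a sufficient restriction, provided that treats are completed.

When the active bases are kept affinely independent, our bounds place the base of the exponential between $2^{1/4}$ and $3^{1/3}$. We do not know its exact value, nor whether a random choice of active triples gives a polynomial expected number of treats.
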